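# Single-Axis Landing with a Negative Feasibility Margin: The Exact Minimax Probability, and Its Order for Docking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Breeden and Panagou guarantee landing or docking with a contact speed in $[\gamma_1,\gamma_2]$ when this interval is wider than $2b$, where $b$ bounds the unmatched disturbance. This paper determines what remains possible for narrower intervals if the guarantee is relaxed to a probability. We consider one axis of motion, no deadline, and bounded continuous disturbances that do not react to the controller's random choices. Thrust is finite but dominates the other forces, and the spacecraft can initially stop short of the target. For landing ($\gamma_1=0$) with $r=2b/\gamma_2\ge1$, the minimax success probability over all causal randomized controllers is exactly $1/(1+(r-1)e^r)$. For docking with $\gamma_2-\gamma_1<2b$, it is within absolute constant factors of $\frac{\gamma_2-\gamma_1}{2b}e^{-r}$. Neither expression depends on the thrust. In particular, accepting a 1% risk of failure permits a landing speed limit less than 0.4% below $2b$.

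## I. Introduction

A spacecraft that lands or docks, called the *chaser*, must touch its *target* at a speed inside a prescribed interval $[\gamma_1,\gamma_2]$. Breeden and Panagou [1] meet this requirement under bounded disturbances using robust control barrier functions [2], [3]. Their guarantee needs a positive *feasibility margin*. On a single axis, this margin is $c_f=\gamma_2-\gamma_1-2b$, where $b$ bounds the disturbance that acts directly on the closing speed.

This condition appears pessimistic. To spoil the maneuver, a disturbance must take a bad value at the instant of contact. The controller can randomize that instant, observe the disturbance for as long as it likes, and abort any number of approaches. One might therefore expect a small accepted risk to permit a much narrower interval.

We show that it does not for landing, and we quantify the loss for docking. Consider one axis of motion with no deadline, and bounded continuous disturbances that do not react to the controller. Assume finite, dominant thrust and an initial state from which the chaser can stop. With $r=2b/\gamma_2\ge1$, the minimax landing probability is

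$$p(r)\triangleq\frac{1}{1+(r-1)e^{r}}.\tag{1}$$

That is, for each $\eta>0$, one explicit controller lands with probability at least $p(r)-\eta$ under every such disturbance. Conversely, one random disturbance holds every controller to at most $p(r)+\eta$, even if its law is known. For docking with $c_f<0$, we find the probability up to absolute constants and show that it jumps at $c_f=0$.

Work since [1] includes certified rendezvous under bounded disturbances [4] and safe landing under gravitational uncertainty [5]. Probabilistic certificates have been developed for systems with contact [6] and for unknown disturbance distributions [7]. Closest to our formulation, Yang [8] characterizes distributionally robust safety probabilities by dynamic programming. That work is in discrete time, with an adversary that observes the state and input. Randomized policies for chance-constrained control, including Mars landing, appear in [9]. We know of no earlier determination of the best probability of meeting a contact speed tolerance under an amplitude bound alone.

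Several ideas below come from other fields. Drucker [10] uses random timing against an adversarial sequence fixed in advance, and bounding randomized strategies through a random input is Yao's method [11]. Weighting crossings by their speed goes back to Rice [12]. Exponential equalizing laws are familiar from online algorithms [13]. Lemma 3(b) uses Riesz's one-sided maximal inequality [14], and the monotone disturbance profiles were suggested by the Azéma–Yor embedding [15].

Section II states the problem. Section III constructs the controllers and disturbances and proves the main results. Section IV evaluates the bounds for two examples, and Section V concludes.

## II. Preliminaries

**Notations:** Let $x_+=\max(x,0)$, let $|E|$ be the Lebesgue measure of a set $E$, and let $\mathbf 1\{\cdot\}$ be an indicator. We write

$$I=[\gamma_1,\gamma_2],\qquad \omega=\gamma_2-\gamma_1,\qquad D=2b,\qquad r=D/\gamma_2,$$

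where $0\le\gamma_1<\gamma_2$ and $b>0$. Thus $c_f=\omega-D$.

**Problem Formulation:** Consider the single-axis form of the model in [1],

$$\dot h=v+w_x,\qquad \dot v=f(t,h,v)+u+w_u,\qquad t\ge0.\tag{2}$$

The gap between the agents is $-h$. The drift $f$ is known and locally Lipschitz, with $|f|\le\bar f$, and the input satisfies $|u|\le\bar u<\infty$. A disturbance $w=(w_u,w_x)$ is *admissible* if it is a continuous function of time with $|w_u|\le a$ and $|w_x|\le b$. We assume throughout that

$$\mu\triangleq\bar u-\bar f-a>0,\qquad h(0)+\frac{(v(0)+b)_+^2}{2\mu}<0.\tag{3}$$

That is, thrust dominates the other forces, and the chaser can initially stop short of the target. For the analysis, trajectories continue through $h=0$.

**Definition 1 (Success).** *Contact* occurs at $t_f=\inf\{t:h(t)=0\}$. A trajectory *succeeds* if $t_f<\infty$ and $\dot h(t_f)\in I$. As in [1], the task is called *landing* if $\gamma_1=0$ and *docking* if $\gamma_1>0$.

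**Definition 2 (Controller).** A *controller* is a measurable map from a random seed and an admissible disturbance to an input signal with $|u|\le\bar u$, such that the input on $[0,t]$ depends only on the seed and the disturbance on $[0,t]$.

This includes all well-posed feedback laws, with any amount of memory. Our own controllers will measure only the state. Define

$$\underline P=\sup_{\pi}\inf_{w}\Pr(\text{success}),\qquad \overline P=\inf_{Q}\sup_{\pi}\Pr(\text{success}).$$

Here $\pi$ ranges over controllers and $w$ over admissible disturbances, while $Q$ ranges over laws of admissible disturbances, drawn independently of the seed. By Fubini's theorem, $\underline P\le\overline P$. We will bound $\underline P$ from below and $\overline P$ from above.

**Background:** Both bounds concern motions of the form $\dot h=z-\xi$, where $z$ is a commanded speed and $\xi\in[0,D]$ is a disturbance. For a constant $z$ and a continuous $\xi:[0,T]\to[0,D]$, let

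$$G_z(t)=\int_0^t(z-\xi(s))\,ds,\qquad K_z=\max_{[0,T]}G_z.$$

For a Borel set $B$, let $S_z(B)$ be the measure of the set of levels in $(0,K_z]$ that $G_z$ first reaches with slope in $B$. Thus $K_z$ measures the initial gaps that lead to contact, and $S_z(I)$ measures those that lead to success.

**Lemma 1.** Let $\mathcal R_z=\{t\in(0,T]:G_z(t)>G_z(s)\text{ for all }s<t\}$. Then

$$S_z(B)=\int_{\mathcal R_z}(z-\xi)\,\mathbf 1\{z-\xi\in B\}\,dt,\qquad K_z=\int_{\mathcal R_z}(z-\xi)\,dt.$$

*Proof.* The $C^1$ function $G_z$ maps the Borel set $\mathcal R_z$ bijectively onto $(0,K_z]$, and its derivative is nonnegative there. Apply the change of variables formula. ∎

## III. Methods

We first find good random approach speeds and turn them into controllers. We then construct disturbances that no controller can exploit, and combine the two directions.

### 1) Random Approach Speeds

For landing, one probability law serves both the controller and the disturbance.

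**Lemma 2.** Let $0<\gamma<D$, $p=p(D/\gamma)$, and $q=1-p$. Let $\Xi_\gamma$ have density $(q/\gamma)e^{-x/\gamma}$ on $[0,D)$, with its remaining mass at $D$. Then $\mathbb E\,\Xi_\gamma=\gamma$, and for all $y\in[0,D]$,

$$\mathbb E\big[(y+\gamma-\Xi_\gamma)\,\mathbf 1\{\Xi_\gamma<y\}\big]=qy.\tag{4}$$

*Proof.* For $x\in[0,D)$, we have $\Pr(\Xi_\gamma>x)=p+qe^{-x/\gamma}$. By (1), $qe^{-D/\gamma}=p(D/\gamma-1)$. Hence

$$\mathbb E\,\Xi_\gamma=pD+q\gamma-p(D-\gamma)=\gamma.$$

Identity (4) follows because $-(y-x)e^{-x/\gamma}$ is an antiderivative in $x$ of $(y+\gamma-x)e^{-x/\gamma}/\gamma$. ∎

**Definition 3 (Efficient Speed).** A random variable $Z\in[0,D+\gamma_2]$ is *$\theta$-efficient for $D$* if $\Pr(Z>D)>0$ and $\mathbb E\,S_Z(I)\ge\theta\,\mathbb E\,K_Z$ for every $T>0$ and every continuous $\xi:[0,T]\to[0,D]$.

**Lemma 3.** A $\theta$-efficient speed for $D$ exists in each of the following cases:

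(a) $\gamma_1=0$, $r>1$, and $\theta=p(r)$;

(b) $\gamma_1\ge0$ and $\theta=\omega/(\omega+De^{(D+\omega)/\gamma_2})$.

*Proof.* Write $\gamma=\gamma_2$.

(a) Take $Z=D+\gamma-\Xi_\gamma$, which exceeds $D$ with positive probability, and let $y(t)=D-\xi(t)$. The slope of $G_Z$ is $y+\gamma-\Xi_\gamma$. Slopes at first passage are nonnegative, so a level fails only if it is reached while $\Xi_\gamma<y$. Apply Lemma 1, enlarge $\mathcal R_Z$ to $[0,T]$, and use (4). This gives

$$\mathbb E\,[K_Z-S_Z(I)]\le q\int_0^Ty\,dt.$$

Since $\mathbb E Z=D$, we also have $\mathbb E K_Z\ge\mathbb E\,G_Z(T)=\int_0^Ty\,dt$. Hence $\mathbb E S_Z(I)\ge(1-q)\,\mathbb EK_Z$.

(b) Let $Z$ have density proportional to $e^{z/\gamma}$ on $[\gamma_1,D+\gamma]$. Since $K_z\le zT$,

$$\int_{\gamma_1}^{D+\gamma}K_ze^{z/\gamma}dz\le\gamma T\big(De^{(D+\gamma)/\gamma}+\omega e^{\gamma_1/\gamma}\big).\tag{5}$$

Let $M(t)=\sup_{0\le s<t}\frac1{t-s}\int_s^t\xi$, so that $M\ge\xi$. Then $t\in\mathcal R_z$ if $z>M(t)$, and $t\notin\mathcal R_z$ if $z<M(t)$. By Lemma 1, for almost every $z$,

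$$\int_{\{M>z\}}(\xi-z)\,dt=K_z-G_z(T)\ge0.\tag{6}$$

For $m\ge0$, define the nonincreasing function

$$J(m)=\int_{\min(m,\gamma)}^{\gamma}se^{s/\gamma}ds=\gamma(\gamma-m)_+e^{m/\gamma}.$$

Lemma 1, Fubini's theorem, and $0\le J\le\gamma^2$ give

$$\begin{aligned}\int_{\gamma_1}^{D+\gamma}S_z(I)e^{z/\gamma}dz&=\int_0^Te^{\xi/\gamma}\min\{J(\gamma_1),J(M-\xi)\}\,dt\\&\ge\frac{J(\gamma_1)}{\gamma^2}\int_0^Te^{\xi/\gamma}J(M-\xi)\,dt.\end{aligned}\tag{7}$$

At each time,

$$e^{\xi/\gamma}J(M-\xi)\ge\gamma(\gamma+\xi-M)e^{M/\gamma}=\gamma(\gamma+\xi)+\int_0^M(\xi-z)e^{z/\gamma}dz.$$

By (6), the last term has a nonnegative time integral. Thus (7) is at least $J(\gamma_1)T=\gamma T\omega e^{\gamma_1/\gamma}$. Comparing with (5) proves the claim. ∎

### 2) Repeated Attempts

An efficient speed need not produce contact, because the disturbance may carry the target away faster than the chaser approaches. The controller therefore makes repeated attempts, each from a random distance.

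**Lemma 4.** Let $b'>b$ be such that (3) holds with $b'$ in place of $b$. If there is a $\theta$-efficient speed for $D'=2b'$, then $\underline P\ge\theta$.

*Proof.* The controller generates a signal $z$ with $z(0)=v(0)+b'$ and $|\dot z|\le\mu$. It applies

$$u=-f+\dot z-\lambda\tilde v,\qquad \tilde v=v+b'-z,\tag{8}$$

where $\lambda>a/(b'-b)$. Then $\dot{\tilde v}=-\lambda\tilde v+w_u$ and $\tilde v(0)=0$. Hence $|\tilde v|\le a/\lambda$ and $|u|\le\bar u$. Moreover,

$$\dot h=z-\xi,\qquad \xi=b'-\tilde v-w_x\in[0,D'].$$

The continuous function $\xi$ depends on $w$ alone, and not on $z$ or the seed. Fix $w$.

Let $\bar z=D'+\gamma_2$, $\tau=\bar z/\mu$, and $c=2\bar z\tau$. The controller first brings $z$ to zero at rate $\mu$, which avoids contact by (3). It then repeats the following steps, for a large parameter $T$.

1. *Return.* If the gap exceeds $c$, raise $z$ linearly to $\bar z$ in time $\tau$, hold it until the gap is $c/2$, and lower it linearly to zero in time $\tau$.
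2. *Retreat.* Draw a fresh efficient speed $Z$ and an independent $X$, uniform on $[0,\bar zT]$. Over the fixed duration $2\sqrt{\bar zT/\mu}$, use a symmetric triangular profile $z\le0$ with integral $-X$.
3. *Approach.* Raise $z$ linearly to $Z$ in time $\tau$, coast at $z=Z$ for time $T$, and lower $z$ linearly to zero in time $\tau$.

During the hold in Step 1, $\dot h\ge\gamma_2$, so that step terminates. During its final braking, the gap stays in $[c/2-\bar z\tau/2,\ c/2+D'\tau]\subset[c/4,c]$. Thus Step 1 causes no contact and ends with a gap in $(0,c]$. Step 2 causes no contact because $\dot h\le0$.

Condition on the history before Step 2, and define $G_Z$, $K_Z$, and $S_Z$ from $\xi$ on the coasting interval. During the coast,

$$h=G_Z-x,\qquad x=X+R,$$

where $R=O(\sqrt T)$ does not depend on $X$. The implied constants in this proof do not depend on $w$ or the history.

Contact before the coast requires $X\le\bar z\tau$. Contact after it requires $K_Z<x\le K_Z+\bar z\tau$. Both events have probability $O(1/T)$. Given $Z$, the law of $x$ is within $O(T^{-1/2})$ in total variation of the uniform law on $[0,\bar zT]$. Since $K_Z\le\bar zT$, this attempt satisfies

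$$\Pr(\text{success})=\frac{\mathbb E S_Z(I)}{\bar zT}+O(T^{-1/2}),\qquad \Pr(\text{contact})=\frac{\mathbb EK_Z}{\bar zT}+O(T^{-1/2}).$$

Also, $\mathbb EK_Z\ge T\,\mathbb E(Z-D')_+$. For large $T$, the contact probability of each attempt is therefore bounded away from zero, so contact occurs almost surely. By efficiency, each attempt's success probability is at least $\theta-O(T^{-1/2})$ times its contact probability. Sum over the attempts and let $T\to\infty$. ∎

Note that if $c_f>0$, we may take $D'<\omega$ in (8), retreat, and then hold $z=\gamma_2$. Success is then certain, in agreement with [1].

### 3) Disturbances That Cannot Be Timed

For the upper bounds, set $w_u=0$, $w_x=b-\xi$, and $z=v+b$. For small $\epsilon>0$, replace $h(t)$, $z(t)$, and $\xi(t)$ by $h(\epsilon t)/\epsilon$, $z(\epsilon t)$, and $\xi(\epsilon t)$. Speeds are unchanged, and every controller satisfies

$$\dot h=z-\xi,\qquad |\dot z|\le\epsilon(\bar u+\bar f).\tag{9}$$

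The initial gap tends to infinity as $\epsilon\to0$. In this subsection, $\epsilon$ is chosen last. Constants in $O(\cdot)$ may depend on the other parameters, but not on the controller or the index $k$.

A periodic disturbance is not enough, because the controller could aim at a favorable phase. We insert pauses of random length to hide the phase. The pauses are bounded, so the controller gains nothing by waiting for a long one.

**Lemma 5.** Let $\xi_0:[0,1]\to[0,D]$ be continuous and nonincreasing, with $\xi_0(1)=0$ and $g\triangleq\int_0^1\xi_0>\gamma_2$. Let $I'$ be an interval containing $I$ in its interior. Suppose that, for $\xi=\xi_0$ and $T=1$,

$$S_z(I')\le\theta(z-g)\quad\text{for all }z>g.\tag{10}$$

Then $\overline P\le\theta$.

*Proof.* Fix $\ell\ge1$, an integer $n$ with $\bar g\triangleq ng/(n+3\ell)>\gamma_2$, and $z_*\in(\gamma_2,\bar g)$. Let $L_1,L_2,\dots$ be independent and uniform on $[0,\ell]$, and let $\tau_k=\epsilon2^{-k}$. The disturbance is a sequence of blocks. Block $k$ consists of:

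- a *pause*, on which $\xi=0$, of length $L_k$;
- $n$ *teeth* of unit length, each given by $\xi(s)=\xi_0(s)\min(1,s/\tau_k)$;
- a pause of length $2\ell$.

Every realization is continuous. Call the part $s\le\tau_k$ of a tooth its *ramp*.

Let $t_k$ be the start of block $k$. Condition on the seed and $L_1,\dots,L_{k-1}$, and suppose that there is no contact by $t_k$. This fixes $d=-h(t_k)$ and $\zeta=z(t_k)$. By (9), $z=\zeta+O(\epsilon)$ throughout the block.

*Case 1: $\zeta\le z_*$.* Fix an integer $N$ with $N(\bar g-z_*)>z_*(n+3\ell)$. For small $\epsilon$, the initial gap is too large for contact in the first $N$ blocks. If $k>N$, then $z\le z_*+O(\epsilon)$ on blocks $k-N,\dots,k$. Each block has length in $[1,n+3\ell]$, and $\xi$ has mean at least $\bar g-O(\epsilon)$ on it. For $t$ in block $k$, it follows that

$$h(t)-h(t_{k-N})\le-N(\bar g-z_*)+z_*(n+3\ell)+O(\epsilon)<0.$$

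Hence there is no contact in block $k$.

If $\zeta>D+2\gamma_2$, then any contact in the block is too fast. In the remaining cases, we thus assume $z_*<\zeta\le D+2\gamma_2$. Contact during a pause is then too fast, so success can occur only on a tooth. Let $\beta=\zeta-g$.

*Case 2: $n\beta\le-\gamma_2$.* From the end of the first ramp to the end of the last tooth, $\xi$ dominates the 1-periodic function equal to $\xi_0$ on $[\tau_k,1]$ and to zero on $(1,1+\tau_k)$. That function is nonincreasing on each such period and has mean at least $g-D\tau_k$. Its average over every initial segment is therefore at least $g-D\tau_k$. For small $\epsilon$, this exceeds $z$ throughout the block. Hence, for the rest of the teeth, $h$ stays below its value at the end of the first ramp. Success thus requires contact during that ramp.

Let $h^\circ$ be the trajectory that results when $L_k=\ell$. By causality, $h=h^\circ$ up to time $t_k+L_k$. Contact during the first ramp requires

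$$-O(\tau_k)\le h^\circ(t_k+L_k)\le0.$$

Since $\dot h^\circ\ge\gamma_2$ on $[t_k,t_k+\ell]$, this has conditional probability $O(\tau_k)$.

*Case 3: $n\beta>-\gamma_2$.* Let $G_\zeta$ be formed from $\xi_0$. It is convex, with $G_\zeta(0)=0$ and $G_\zeta(1)=\beta$. At time $s$ into tooth $j\in\{0,\dots,n-1\}$,

$$h=j\beta+G_\zeta(s)-x+O(\epsilon),\qquad x\triangleq d-\zeta L_k.\tag{11}$$

The variable $x$ is uniform on an interval of length $\zeta\ell$. Let $E$ be the set of positive levels that $G_\zeta$ first reaches with slope in $I'$. If $\beta\le0$, then $E$ is empty. Otherwise, convexity and (10) show that $E$ is a subinterval of $(0,\beta]$ with $|E|\le\theta\beta$.

Suppose that success occurs at time $s$ into tooth $j$. Then (11) gives $x-j\beta=G_\zeta(s)+O(\epsilon)$. It also gives $x-j\beta\ge-O(\epsilon)$, because $h\le0$ at the start of that tooth. If $s\le\tau_k$ or $G_\zeta(s)\le0$, these relations imply $x-j\beta=O(\epsilon)$. Otherwise, $s$ is a first passage time of $G_\zeta$ by convexity, and $\dot G_\zeta(s)=\dot h+O(\epsilon)\in I'$. Thus $G_\zeta(s)\in E$.

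In either case, $x$ lies within $O(\epsilon)$ of

$$\bigcup_{j=0}^{n-1}\big(j\beta+(E\cup\{0\})\big).$$

This is a union of at most $2n$ intervals. It meets any interval of length $\zeta\ell$ in measure at most $\theta(\zeta\ell+\beta_+)$. Since $\beta_+\le\zeta$, the conditional probability of success in the block is at most

$$\theta(1+1/\ell)+O(\epsilon).\tag{12}$$

It remains to sum over the blocks. Let $C_k$ be the event that there is no contact by $t_k$, that Case 3 applies, and that

$$d\le\zeta\ell+n\beta+\tfrac12(\gamma_2+z_*).$$

This event is determined by the variables on which we conditioned. In Case 3, $j\beta+G_\zeta(s)\le(n\beta)_+\le n\beta+\gamma_2$. By (11), success in that case therefore requires $C_k$. On $C_k$, the increase of $h$ over the whole block is at least $2\zeta\ell+n\beta-O(\epsilon)>d$, so contact in block $k$ is certain. The events $C_k$ are thus disjoint.

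The total success probability is consequently at most (12) plus $\sum_kO(\tau_k)=O(\epsilon)$, for every controller. Let $\epsilon\to0$ and then $\ell\to\infty$. ∎

Lemma 5 requires $D>\gamma_2$. The next result also covers smaller disturbances.

**Lemma 6.** Suppose $\gamma_1>0$. Then:

(a) $\overline P\le2\omega/\min(D,\gamma_1/2)$;

(b) if $\omega<D$, then $\overline P\le1-(m+1)^{-(m+2)}$, where $m=\lceil4D/\gamma_1\rceil$.

*Proof.* Let $Y_0,Y_1,\dots$ be independent and identically distributed in $[0,D]$, and let $Y_{-1}=0$. On $[k,k+\epsilon]$, let $\xi$ move linearly from $Y_{k-1}$ to $Y_k$. Let it then remain constant until $k+1$. Call $(k+\epsilon,k+1+\epsilon]$ *step $k$*, and write $d=-h(k)$ and $\zeta=z(k)$.

For a suitable constant $c$, success in step $k$ requires the event $C_k$ that there is no contact by time $k$ and

$$\gamma_1-c\epsilon\le\zeta\le\gamma_2+D+c\epsilon,\qquad d\le\zeta+c\epsilon.$$

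This event, $d$, and $\zeta$ are determined by the seed and $Y_0,\dots,Y_{k-1}$.

(a) Let $Y_k$ be uniform on $[0,B]$, where $0<B<\min(D,\gamma_1/2)$. On $C_k$,

$$h(k+2)\ge-d+2(\zeta-B)-O(\epsilon)\ge\gamma_1-2B-O(\epsilon)>0.$$

Hence at most two of the events $C_k$ occur. Success in $(k+\epsilon,k+1]$ requires $\zeta-Y_k$ to be within $O(\epsilon)$ of $I$. On $C_k$, contact in $(k+1,k+1+\epsilon]$ requires $\zeta-Y_k=d+O(\epsilon)$. The conditional success probability in step $k$ is thus at most $\omega/B+O(\epsilon)$. Sum over $k$, let $\epsilon\to0$, and let $B$ increase to its bound.

(b) Let $Y_k$ be uniform on the grid $\{0,D/m,\dots,D\}$, whose spacing is at most $\gamma_1/4$. Let $\delta=\min\{(D-\omega)/2,\gamma_1/4\}$. If no $C_k$ occurs, the trajectory fails. Otherwise, condition on the history at the first index $k$ for which $C_k$ occurs. No success is possible by time $k+\epsilon$.

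If $\zeta\ge\gamma_2+\delta$, let $y=0$. Otherwise $\zeta-D<\gamma_1-\delta<\zeta$, and we choose a grid value $y$ with $\zeta-y\in[\gamma_1/2,\gamma_1-\delta]$. In both cases, $\zeta-y$ is at distance at least $\delta$ from $I$. The quantity $(m+2)(\zeta-y)$ is at least $3\zeta$ in the first case, and at least $\gamma_1+2D>\zeta+D$ in the second.

For small $\epsilon$, the event $Y_k=\dots=Y_{k+m+1}=y$ therefore forces contact by time $k+m+2$, and that contact is unsuccessful. This event has conditional probability $(m+1)^{-(m+2)}$. ∎

### 4) Landing and Docking

For landing, the two directions meet exactly.

**Theorem 1.** Consider system (2) under assumption (3), with $\gamma_1=0$ and $r=2b/\gamma_2\ge1$. Then

$$\underline P=\overline P=\frac1{1+(r-1)e^r}.$$

*Proof.* Lemmas 3(a) and 4 give $\underline P\ge p(2b'/\gamma_2)$ for all $b'>b$ close enough to $b$. Hence $\underline P\ge p(r)$. This settles the case $r=1$.

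For $r>1$, fix $\gamma\in(\gamma_2,D)$, and let $p$ and $q$ be as in Lemma 2. Define

$$\xi_0(s)=\begin{cases}D,&0\le s\le pD/\gamma,\\[2pt] \gamma\ln\dfrac{q}{s-p},&pD/\gamma\le s\le1.\end{cases}$$

This function is continuous and nonincreasing, with $\xi_0(1)=0$. For $s$ uniform on $[0,1]$, $\xi_0(s)$ has the law of $\Xi_\gamma$, so $g=\gamma$. We verify (10) with $I'=[-\gamma,\gamma]$ and $\theta=p$.

Let $z=\gamma+y$ with $y>0$. If $y>D$, every slope of $G_z$ exceeds $\gamma$, so $S_z(I')=0$. If $y\le D$, the slope exceeds $\gamma$ exactly on the final interval where $\xi_0<y$. By (4), $G_z$ rises by $qy$ over that interval. Since $G_z(1)=y$, the interval begins at height $py$. By convexity, $G_z\le py$ at all earlier times.

Every level in $(py,y]$ is therefore first reached with slope above $\gamma$, which gives $S_z(I')\le py=p(z-g)$. Lemma 5 yields $\overline P\le p(D/\gamma)$. Let $\gamma\downarrow\gamma_2$. ∎

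That is, identity (4) proves both bounds. Neither extra thrust nor knowledge of the disturbance law raises the worst-case probability. We can now state how little a small accepted risk permits.

**Corollary 1.** Under (2)–(3), suppose that a controller lands with probability at least $1-\delta>0$ under every admissible disturbance. Then

$$\gamma_2\ge\frac{2b}{1+\delta/(e(1-\delta))}.$$

In particular, $\delta=0.01$ requires $\gamma_2>0.996\cdot2b$.

*Proof.* The claim is immediate if $r\le1$. Otherwise, Theorem 1 gives $(r-1)e\le(r-1)e^r\le\delta/(1-\delta)$. ∎

The same exponential factor governs docking.

**Theorem 2.** Consider system (2) under assumption (3), with $\gamma_1>0$ and $c_f<0$. Then

$$\frac14\cdot\frac{\gamma_2-\gamma_1}{2b}\,e^{-2b/\gamma_2}\ \le\ \underline P\ \le\ \overline P\ \le\ 86\cdot\frac{\gamma_2-\gamma_1}{2b}\,e^{-2b/\gamma_2}.$$

Moreover, $1-\overline P$ is at least a positive constant that depends only on $b/\gamma_1$.

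*Proof.* Lemmas 3(b) and 4, with $b'\downarrow b$, give

$$\underline P\ge\frac1{1+(D/\omega)e^{r+\omega/\gamma_2}}\ge\frac1{1+e}\cdot\frac\omega De^{-r},$$

because $\omega<D$ and $\omega<\gamma_2$. This proves the lower bound. The last assertion of the theorem is Lemma 6(b).

For the upper bound, first suppose $r\le2.1$. We have $\overline P\le\max(2\omega/D,\,5\omega/\gamma_2)$. Indeed, this is trivial if $\omega\ge\gamma_2/5$. Otherwise $\gamma_1>4\gamma_2/5$, and it follows from Lemma 6(a). Hence

$$\overline P\le10.5\,\frac\omega D\le86\,\frac\omega De^{-r}.$$

Now suppose $r>2$. Fix $g\in(\gamma_2,D/2)$ and $\nu\in(0,g-\gamma_2)$. Let $I'=[\gamma_1-\nu,\gamma_2+\nu]$ and $x_*=D-2g$. Define a random variable $Y\in[0,D]$ by

$$\Pr(Y>x)=\begin{cases}e^{-x/g},&0\le x\le x_*,\\ e^{-x_*/g}(D-x)/(2g),&x_*\le x\le D.\end{cases}$$

Integration shows that $\mathbb E[Y\mid Y\ge x]$ equals $x+g$ for $x\le x_*$, and $(x+D)/2$ for $x_*\le x<D$. In particular, $\mathbb EY=g$. Let $\xi_0$ be the inverse of the function $x\mapsto\Pr(Y>x)$. It is continuous and decreasing, has mean $g$, and vanishes at 1.

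Suppose $G_z(s)>0$, and let $x=\xi_0(s)$. Then

$$z>\frac1s\int_0^s\xi_0=\mathbb E[Y\mid Y\ge x].$$

If $x\le x_*$, the slope $z-x$ exceeds $g$ and lies outside $I'$. Thus only times with $\xi_0>x_*$ contribute to $S_z(I')$, and they contribute only if $z>D-g$. Those with slope in $I'$ have total measure at most $|I'|e^{-x_*/g}/(2g)$, and their slopes are at most $g$. By Lemma 1, (10) holds with

$$\theta=\frac{|I'|\,e^{2-D/g}}{2(D-2g)}.$$

Apply Lemma 5, and let $\nu\downarrow0$ and $g\downarrow\gamma_2$. This gives

$$\overline P\le\frac{e^2r}{2(r-2)}\cdot\frac\omega De^{-r}.\tag{13}$$

For $r\ge2.1$, the first factor is below 78. ∎

Thus the two tasks behave differently as the margin becomes negative. The landing probability decreases continuously from 1, whereas the docking probability drops at once by a fixed amount. In both cases $\overline P<1$, so no controller can extend the guarantees of [1] to $c_f<0$ for system (2).

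**Remark 1.** The upper bounds use only (9) and causality. They therefore hold for any larger system in which $\dot h=v+w_x$, the scalar disturbance $w_x$ is as above, and $|\dot v|$ has a fixed bound up to contact.

## IV. Examples

Both scenarios in [1] have positive margins. We change one parameter in each to make the margin negative. The numbers below are evaluations of the formulas, and no simulations were run.

First, consider a vertical descent to Ceres with the data of [1]: $\bar u=0.5\ \mathrm{m/s^2}$, $a=0.025\ \mathrm{m/s^2}$, and $b=0.01\ \mathrm{m/s}$. Gravity above the surface is at most $0.277\ \mathrm{m/s^2}$, so $\mu>0$. From any initial state satisfying (3), Theorem 1 gives the following values.

| Speed limit $\gamma_2$ (m/s) | $r$ | Minimax landing probability |
|---|---|---|
| 0.020 | 1 | 1 |
| 0.016 | 1.25 | 0.534 |
| 0.010 | 2 | 0.119 |
| 0.005 | 4 | 0.0061 |
| 0.002 | 10 | $5.0\times10^{-6}$ |

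Second, consider the docking problem of [1] in low Earth orbit, where $I=[0.07,0.12]\ \mathrm{m/s}$. The velocity constraint imposed there bounds the acceleration along the docking axis, so Remark 1 applies to every controller that respects this constraint. The margin vanishes at $b=0.025\ \mathrm{m/s}$. At $b=0.3\ \mathrm{m/s}$, the width of $I$ is 8.3% of the disturbance range, yet (13) limits the worst-case docking probability to less than 0.35%.

## V. Conclusion

For the single-axis model (2)–(3) with a negative feasibility margin, we found the exact minimax landing probability and determined the docking probability up to absolute constants. Both decay exponentially in the ratio of the disturbance range to the speed limit, however large the finite thrust bound is.

The upper bounds use rapidly varying disturbances, which the amplitude bounds of [1] allow. They are not claimed for disturbances with a prescribed rate limit, or for a curved body on which the chaser can choose its landing site. These settings and the exact docking probability remain for future work.
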